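\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ri}{\mathrm{i}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Arg}{Arg}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title{Stability Radii of Large Dissipative Hamiltonian Systems with Low-Rank Dissipation}
\author{Claude}
\date{Autonomous unpublished manuscript}

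\begin{document}
\maketitle

\begin{abstract}
\noindent
In a dissipative Hamiltonian (DH) system $\dot x=(J-R)Qx$, the rank of $R$ counts the independent dampers. We ask how many dampers are needed for a stability radius $r$ in the energy norm, when $J$ and $Q$ are given and $R$ may be any positive semi-definite matrix. The answer depends on two explicit functions of the undamped frequencies: the largest number $\nu(r)$ of frequencies in an interval of length $r$, and a nonlocal quantity $\ell(r)$ that we call the leakage. For every $J$, $Q$ and $0<\varepsilon\le1$, at least $\max\{\nu(r),\ell(r)/3\}$ dampers are necessary, and $O(\nu(r)/\varepsilon+\ell((1+\varepsilon)r))$ are sufficient, with an absolute implied constant. This gives a necessary and sufficient spectral condition for a family of lossless systems to be uniformly exponentially stabilizable by dissipation of bounded rank, together with the exact supremum of the attainable rates. For $p$ isotropic complex Gaussian dampers with mean damping rate $\gamma$, we determine the unstructured and Hermitian radii in the energy norm up to $o(\gamma)$ in probability, assuming only that $\nu(\gamma)/p\to0$. The resulting law has a transition when $p$ is proportional to the logarithm of the order of the system.
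\\[10pt]
\textbf{Key words.} Dissipative Hamiltonian System, Stability Radius, Low-Rank Dissipation, Optimal Damping, Uniform Exponential Stability, Spectral Shift, Random Matrix.
\\[5pt]
\textbf{AMS subject classifications.} 93D09, 15A18, 15A29, 60B20, 93D15
\end{abstract}

\section{Introduction}

We study \emph{dissipative Hamiltonian (DH) systems}
\begin{equation}\label{DH}
\dot x\;=\;(J-R)Qx,\qquad J=-J^H,\quad R=R^H\ge0,\quad Q=Q^H>0,
\end{equation}
with coefficients in $\C^{n\times n}$. The pair $(J,Q)$ describes a lossless system, which conserves the \emph{energy norm} $\|x\|_Q=(x^HQx)^{1/2}$. We write the eigenvalues of $JQ$ as $\ri\omega_1,\dots,\ri\omega_n$ and call $\omega_1\le\dots\le\omega_n$ the \emph{frequencies}. A dissipation matrix of rank $p$ is a sum of $p$ positive semi-definite terms of rank one, which we call \emph{dampers}.

Mehl, Mehrmann and Sharma \cite{MMS} characterized the stability radii of \eqref{DH}, that is, the norms of the smallest perturbations that destroy asymptotic stability. Recent extensions are given in \cite{BMPS1,BMPS2}. Aliyev, Mehrmann and Mengi \cite{AMM} developed subspace methods that compute such radii for large $n$. Their synthetic test systems have a random dissipation matrix of low rank, and they close by proposing to maximize the radii over parameters of the system. This suggests two questions. How robust can a large system be made with a small number of dampers? And how robust is it when the dampers are chosen at random?

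\begin{example}\label{ex:string}
Let $\omega_j=j$ for $j=1,\dots,n$. Up to a shift and a scaling, these are the frequencies of a modal truncation of a string that is fixed at one end. Any $p+1$ consecutive modes have a linear combination on which $p$ given dampers do not act, so the stability radius is at most $p/2$. This local bound does not depend on $n$, and one may expect a fixed number of dampers to give a fixed radius.

We show that this is false. The number of dampers needed for radius $r$ is of exact order $1+r\log(1+n/r)$. On the other hand, if $O(\log n)$ further modes are \emph{added}, at distances $1,2,4,\dots$ on both sides of the band, then a bounded number of dampers suffices for each $r<\pi/\log2$. It does not suffice for any $r>\pi/\log 2$. Proofs are given in Section~\ref{sec:ex}.
\end{example}

The example shows that there is an obstruction besides the crowding of frequencies. An eigenvalue at distance $r$ from the imaginary axis produces a resonance curve with slowly decaying tails. The tails of all resonances add up, and a frequency interval can accommodate them only if it contains enough modes or the system has enough dampers. Our main result, Theorem~\ref{thm:main}, quantifies this effect and shows that \emph{there is no third obstruction}: up to constant factors and a small change of $r$, crowding and leakage determine the number of dampers for every $(J,Q)$. Theorem~\ref{thm:random} answers the second question for isotropic complex Gaussian dampers, for an arbitrary spectrum, when the number of dampers is large compared with the number of overlapping modes. Throughout, radii are measured in the energy norm, and no sparsity or block structure is imposed on $R$.

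The local obstruction is familiar from spectral tests for observability and energy decay \cite{CFNS,RTTT}. Observability is known to imply stabilization by collocated damping when a transfer function is bounded on a vertical line \cite{AT}. Our criterion has no hypothesis of that kind. The loss of uniform decay in discretized wave equations was studied in \cite{BIW,IZ}, and Corollary~\ref{cor:family} decides for any family of lossless discretizations whether some dissipation of bounded rank avoids it. The optimal spectral abscissa of second order systems, without a rank constraint, is treated in \cite{FL}.

The closest predecessor of the nonlocal obstruction that we know of comes from function theory and corresponds to a single damper. It is the question of which separated real sequences are level sets of a meromorphic inner function with bounded derivative. An example of Baranov, reported in \cite{Rup}, shows that the positive integers are not, and \cite{Rup} gives sufficient conditions. The logarithm in Example~\ref{ex:string} is a finite counterpart of Baranov's example. We are not aware of earlier matching upper and lower bounds for arbitrary spectra.

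Random Hermitian matrices with a dissipative perturbation of low rank are a standard model in scattering theory \cite{SZ,HILSS,FS}. That literature describes the eigenvalues for particular ensembles, including the formation of a spectral gap and the narrowing of resonances under strong damping. Theorem~\ref{thm:random} concerns the resolvent norm on the whole imaginary axis, and the lossless part is deterministic.

Section~\ref{sec:radii} fixes the stability radii, and Section~\ref{sec:char} states the results. Section~\ref{sec:opt} proves the bounds on the number of dampers and works out the examples. Section~\ref{sec:rand} treats random dissipation.

\section{Unstructured and Structured Radii in the Energy Norm}\label{sec:radii}

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\Lambda(\cdot)$ for the spectrum.

\begin{definition}[\cite{MMS,AMM}]
For restriction matrices $B$ and $C$, let
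\begin{align*}
r(R;B,C)&:=\inf\{\|\Delta\| : \Lambda((J-R-B\Delta C)Q)\cap\ri\R\neq\emptyset\},\\
r^{\rm Herm}(R;B)&:=\inf\{\|\Delta\| : \Delta=\Delta^H,\ \Lambda((J-R-B\Delta B^H)Q)\cap\ri\R\neq\emptyset\}.
\end{align*}
\end{definition}

The substitution $x\mapsto Q^{1/2}x$ turns the energy norm into the Euclidean norm, and it turns the system matrix into $A:=Q^{1/2}(J-R)Q^{1/2}$. The \emph{stability radius in the energy norm} is
\[
\rho(R)\;:=\;\min_{\omega\in\R}\,\sigma_{\min}(\ri\omega I-A).
\]

\begin{lemma}\label{lem:basic}
The following assertions hold.
\begin{enumerate}
\item[\bf(i)] $\rho(R)=r(R;Q^{-1/2},Q^{-1/2})=r^{\rm Herm}(R;Q^{-1/2})$.
\item[\bf(ii)] Every $\lambda\in\Lambda(A)$ satisfies $\re\lambda\le-\rho(R)$.
\item[\bf(iii)] If $\alpha>0$ and $\|e^{tA}\|\le Ke^{-\alpha t}$ for all $t\ge0$, then $\rho(R)\ge\alpha/K$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{(i)} The perturbed matrix is similar to $A-\Delta$, so the three quantities are in nondecreasing order. Choose $\omega$ and a unit vector $x$ that jointly minimize the norm of $v=(A-\ri\omega I)x$. Minimality in $\omega$ gives $\omega=\im x^HAx$, so $x^Hv$ is real. Hence there is a Hermitian unitary matrix $U$ with $\|v\|Ux=v$. The perturbation $\Delta=\|v\|U$ has norm $\rho(R)$, and $\ri\omega\in\Lambda(A-\Delta)$.

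\textbf{(ii)} We have $\re\lambda\le0$ because $A+A^H\le0$, and $\sigma_{\min}(\ri(\im\lambda)I-A)\le|\re\lambda|$.

\textbf{(iii)} This follows from $(\ri\omega I-A)^{-1}=\int_0^\infty e^{-\ri\omega t}e^{tA}\,dt$.
\end{proof}

For other restriction matrices, the formula $r(R;B,C)^{-1}=\sup_\omega\|CQ^{1/2}(\ri\omega I-A)^{-1}Q^{1/2}B\|$ of \cite{MMS} gives
\[
r(R;B,C)\;\ge\;\frac{\rho(R)}{\|CQ^{1/2}\|\,\|Q^{1/2}B\|}.
\]
Since $r^{\rm Herm}(R;B)\ge r(R;B,B^H)$, a lower bound on $\rho(R)$ bounds all of these radii from below.

The substitution preserves the frequencies and the rank of $R$, and it keeps real coefficients real. In all proofs we therefore take $Q=I$ and $A=\ri H-R$, where $H$ is Hermitian with eigenvalues $\omega_1,\dots,\omega_n$.

\section{Characterizations for Optimal and Random Dissipation}\label{sec:char}

For $r>0$ we introduce the counting function of the frequencies and a smoothed version of it,
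\[
N(x):=\#\{j:\omega_j\le x\},\qquad
N_r(x):=\sum_{j=1}^n a\Big(\frac{x-\omega_j}{r}\Big),\qquad
a(t):=\frac12+\frac{\arctan t}{\pi}.
\]
Thus $N_r=P_r*N$, where $P_r(t)=r/(\pi(r^2+t^2))$ is the Poisson kernel. Recall that $P_r$ has integral one and that $P_r*P_y=P_{r+y}$.

\begin{definition}
The \emph{overlap} $\nu(r)$ is the largest number of frequencies, with multiplicity, in a closed interval of length $r$. The \emph{leakage} is
\[
\ell(r)\;:=\;\sup_{u<v}\Big\{\big(N_r(v)-N_r(u)\big)-2\big(N(v)-N(u)\big)\Big\}.
\]
The \emph{minimal number of dampers} is $p_{\min}(r):=\min\{\rank R: R\ge0,\ \rho(R)\ge r\}$.
\end{definition}

In other words, $\ell(r)$ is the largest drop of the function $F_r:=2N-N_r$. This function decreases between consecutive frequencies. Hence $\ell(r)$ can be read off from its one-sided limits at the frequencies and at $\pm\infty$.

\begin{theorem}\label{thm:main}
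There is an absolute constant $c_0$ such that the following holds for all $n$, all $J=-J^H$ and $Q>0$, and all $r>0$.
\begin{enumerate}
\item[\bf(i)] If $R\ge0$ and all eigenvalues of $(J-R)Q$ have real part at most $-r$, then $\rank R\ge\ell(r)/3$. If $\rho(R)\ge r$, then in addition $\rank R\ge\nu(r)$.
\item[\bf(ii)] For every $0<\varepsilon\le1$ there is an $R\ge0$ of rank at most $c_0\big(\nu(r)/\varepsilon+\ell((1+\varepsilon)r)\big)$ such that
\begin{equation}\label{eq:decay}
\|e^{t(J-R)Q}\|_Q\;\le\;(1+\varepsilon/2)\,e^{-(1+\varepsilon/2)rt}\qquad(t\ge0).
\end{equation}
If $J$ and $Q$ are real, then $R$ can be chosen real.
\end{enumerate}
In particular, by Lemma~\ref{lem:basic},
\[
\max\Big\{\nu(r),\frac{\ell(r)}3\Big\}\;\le\;p_{\min}(r)\;\le\;c_0\Big(\frac{\nu(r)}{\varepsilon}+\ell\big((1+\varepsilon)r\big)\Big).
\]
\end{theorem}

Since $\varepsilon$ is arbitrary, the theorem yields an exact threshold for families of systems, such as the discretizations of a partial differential equation on a sequence of meshes.

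\begin{corollary}\label{cor:family}
Let $(J_h,Q_h)$ be any family of finite-dimensional lossless systems, with overlaps $\nu_h$ and leakages $\ell_h$. Consider the following properties of a number $r>0$.
\begin{enumerate}
\item[\bf(a)] There are $R_h\ge0$ of uniformly bounded rank with $\rho(R_h)\ge r$ for all $h$.
\item[\bf(b)] There are $R_h\ge0$ of uniformly bounded rank and a constant $K$ such that
$\|e^{t(J_h-R_h)Q_h}\|_{Q_h}\le Ke^{-rt}$ for all $h$ and all $t\ge0$.
\item[\bf(c)] $\sup_h\,(\nu_h(r)+\ell_h(r))<\infty$.
\end{enumerate}
Each of (a) and (b) implies (c), and (c) implies (a) and (b) for every smaller positive value of $r$. Hence the three sets of admissible $r$ are either all empty or have the same supremum.
\end{corollary}

We now turn to random dissipation. For $p\in\mathbb N$ and $\gamma>0$, let
\begin{equation}\label{eq:randomR}
R\;=\;\gamma\,Q^{-1/2}XX^HQ^{-1/2},
\end{equation}
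where $X\in\C^{n\times p}$ has independent circular complex Gaussian entries of mean zero and variance $1/p$. The mean of $R$ is $\gamma Q^{-1}$, which has radius $\gamma$. The effect of the distant modes on mode $j$ is measured by
\[
\theta_j\;:=\;\frac{\gamma}{p}\sum_{k:\,|\omega_k-\omega_j|>\gamma}\frac1{\omega_j-\omega_k}.
\]
Put $\cI(u):=u-1-\log u$ for $0<u\le1$, and $\cI(u):=0$ for $u>1$.

\begin{theorem}\label{thm:random}
Consider any sequence of deterministic data $(n,J,Q,p,\gamma)$ with $\nu(\gamma)/p\to0$, and let $R$ be given by \eqref{eq:randomR}. Let $s_*$ be the smallest positive solution of
\begin{equation}\label{eq:sstar}
\sum_{j=1}^n\exp\Big(-p\,\cI\big((1+\theta_j^2)s\big)\Big)\;=\;1 .
\end{equation}
Then $\rho(R)/\gamma-s_*\to0$ in probability.
\end{theorem}

The left-hand side of \eqref{eq:sstar} is continuous and nondecreasing in $s$. It tends to zero as $s\to0$, and it is at least one as soon as an argument of $\cI$ reaches one. So $s_*$ exists. Let $s(\kappa)\in(0,1]$ solve $\cI(s)=\kappa$, put $s(\infty)=0$, and let $\theta:=\max_j|\theta_j|$. Replacing every $\theta_j$ in \eqref{eq:sstar} by $0$ or by $\theta$ shows that
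\begin{equation}\label{eq:sbounds}
\frac{s(p^{-1}\log n)}{1+\theta^2}\;\le\;s_*\;\le\;\min\Big\{s(p^{-1}\log n),\ \frac1{1+\theta^2}\Big\}.
\end{equation}
Under the hypothesis of the theorem, $\rho(R)/\gamma$ therefore tends to one in probability if and only if $p/\log n\to\infty$ and $\theta\to0$. If $\theta\to0$ and $p^{-1}\log n\to\kappa\in[0,\infty]$, then it tends to $s(\kappa)$, whatever the frequencies are.

\section{The Minimal Number of Dampers}\label{sec:opt}

\subsection{Lower Bounds}

The first lemma is a finite-dimensional instance of the theory of the spectral shift function for dissipative perturbations; see \cite{AP}. We use it for both parts of Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:phase}
Let $H$ be Hermitian with counting function $N$, and let $X\in\C^{n\times p}$. Suppose that $\ri H-XX^H$ has the eigenvalues $\lambda_k=-y_k+\ri x_k$ with $y_k>0$, and put $\varphi(x):=\sum_k a((x-x_k)/y_k)$. Then
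\[
|\varphi(x)-N(x)|<p/2\qquad\text{for all }x\in\R\setminus\Lambda(H).
\]
\end{lemma}

\begin{proof}
On the connected set $\{\re s\ge0\}\setminus\Lambda(\ri H)$, the matrix $M(s)=I_p+X^H(sI-\ri H)^{-1}X$ has Hermitian part at least $I_p$. The sum of the principal arguments of its eigenvalues is thus a continuous argument of $\det M(s)$, with modulus less than $p\pi/2$. Since $\det M(s)=\prod_k(s-\lambda_k)/\prod_j(s-\ri\omega_j)$, a second continuous argument is
\[
\sum_k\Arg(s-\lambda_k)-\sum_j\Arg(s-\ri\omega_j).
\]
Both tend to zero as $s\to+\infty$, so they coincide. At $s=\ri x$ the second one equals $\pi(\varphi(x)-N(x))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let $p=\rank R$, and suppose that $y_k\ge r$ for all $k$. Then $P_{y_k+r}\le2P_{y_k}$, so the derivative
\[
(2\varphi-P_r*\varphi)'(x)=\sum_k\big(2P_{y_k}-P_{y_k+r}\big)(x-x_k)
\]
is nonnegative. By Lemma~\ref{lem:phase} and right continuity, $|\varphi-N|\le p/2$ everywhere. Hence $F_r$ differs from the nondecreasing function $2\varphi-P_r*\varphi$ by at most $3p/2$, and $\ell(r)\le3p$.

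Next suppose that an interval of length $r$ with midpoint $\omega$ contains more than $p$ frequencies. The span of the corresponding eigenvectors of $H$ contains a unit vector $x$ with $Rx=0$. It follows that $\rho(R)\le\|(\omega I-H)x\|\le r/2<r$.
\end{proof}

\subsection{A System with One Damper and Prescribed Eigenvalues}

If $H$ is free, then a single damper can produce prescribed eigenvalues. This is classical; see \cite{Ves} for second order systems. We need a version with control of the eigenvectors. It rests on Hilbert's inequality in the form of Montgomery and Vaughan \cite{MV}: if real numbers $x_k$ satisfy $|x_k-x_l|\ge d$ for $k\ne l$, then the matrix with zero diagonal and off-diagonal entries $1/(x_k-x_l)$ has norm at most $\pi/d$.

\begin{lemma}\label{lem:one}
Let $0<\varepsilon\le1$, and let finitely many real numbers $x_k$ have mutual distances at least $d=32/\varepsilon$. Then there are a Hermitian matrix $H_0$, a vector $c$ and a matrix $\Gamma>0$ such that $A_0=\ri H_0-cc^H$ has the eigenvalues $-1+\ri x_k$, and
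\[
A_0^H\Gamma^{-1}+\Gamma^{-1}A_0=-2\Gamma^{-1},\qquad\|\Gamma-I\|\le\varepsilon/4 .
\]
\end{lemma}

\begin{proof}
Let $\Gamma$ be the Hermitian matrix with entries $2/(2+\ri(x_k-x_l))$. For real $t\neq0$ we have $|2/(2+\ri t)-2/(\ri t)|\le4/t^2$. We apply Hilbert's inequality to the main term and bound the remainder by its row sums. This gives
\[
\|\Gamma-I\|\le\frac{2\pi}{d}+\frac{4\pi^2}{3d^2}\le\frac8d=\frac\varepsilon4 .
\]
With $D=\diag(-1+\ri x_k)$ and $\mathbf 1=(1,\dots,1)^T$ we have $D^H\Gamma+\Gamma D=-2\,\mathbf1\mathbf1^T$. So $A_0:=\Gamma^{1/2}D\Gamma^{-1/2}$ has Hermitian part $-cc^H$, where $c=\Gamma^{-1/2}\mathbf1$. The Lyapunov equation follows from $\Gamma^{-1}A_0=\Gamma^{-1/2}D\Gamma^{-1/2}$ and $D+D^H=-2I$.
\end{proof}

\subsection{Construction of the Dissipation Matrix}

To prove Theorem~\ref{thm:main}(ii), we first choose the eigenvalues of the damped system. We realize them by a direct sum of the systems of Lemma~\ref{lem:one}. This auxiliary system has the wrong frequencies, but we arrange that they interlace the given ones. It is then a Galerkin compression of a DH system with the given $H$, and strong dampers on the orthogonal complement finish the construction.

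We rescale time so that $(1+\varepsilon)r=1$, and abbreviate $\nu=\nu(1)$, $\ell=\ell(1)$ and $F=F_1$. Note that $1\le\nu\le2\nu(r)$. In this subsection all implied constants are absolute.

\subsubsection{Choice of the Eigenvalues}

For a finite list $\cG$ of real numbers, with repetitions allowed, put $\varphi_\cG(x):=\sum_{\xi\in\cG}a(x-\xi)$.

\begin{lemma}\label{lem:points}
There are a list $\cG_0=(x_1\le\dots\le x_{n_0})$ with $n_0\ge n$, and a positive integer $E=O(\nu+\ell)$, such that every closed interval of length one contains at most $2\nu$ points of $\cG_0$, and
\begin{equation}\label{eq:E}
\varphi_{\cG_0}\le N+E,\qquad n_0-\varphi_{\cG_0}\le n-N+E\qquad\text{on }\R.
\end{equation}
\end{lemma}

\begin{proof}
The function $F$ tends to $0$ at $-\infty$ and to $n$ at $+\infty$. Its running supremum $\overline F(x):=\sup_{w\le x}F(w)$ satisfies $F\le\overline F\le F+\ell$ and vanishes for $x<\omega_1$. Since $N_1$ is increasing,
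\[
0\le\overline F(x')-\overline F(x)\le2\big(N(x')-N(x)\big)\qquad(x<x').
\]
The upper bound is an integer, so the same inequalities hold for $\psi:=\lfloor\overline F\rfloor$. Thus $\psi$ is the counting function of a list $\cG_0$ with at most $2\nu$ points in each unit interval, and $n\le n_0\le n+\ell$.

From $|\psi-F|\le\ell+1$ we see that $\varphi_{\cG_0}=P_1*\psi$ differs from $P_1*F=2N_1-N_2$ by at most $\ell+1$. Moreover,
\[
N(x)-2N_1(x)+N_2(x)=\sum_jg(x-\omega_j),
\]
where $g(0)=1/2$ and $\pi g(t)=2\arctan(1/t)-\arctan(2/t)$ for $t\ne0$. The terms of order $1/t$ cancel, so $g(t)=O((1+|t|)^{-3})$ and the sum is $O(\nu)$. Hence $|\varphi_{\cG_0}-N|=O(\nu+\ell)$. Together with $n_0\le n+\ell$ this gives \eqref{eq:E}.
\end{proof}

We also need two estimates for the tails of $\varphi_\cG$. Note first that
\begin{equation}\label{eq:atail}
\frac1{\pi(1+d)}\le a(-d)\le\frac1{1+d}\qquad(d\ge0).
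\end{equation}

\begin{lemma}\label{lem:tails}
Let $\cG$ be a sublist of $\cG_0$, and let $c\in\R$ and $d>0$.
\begin{enumerate}
\item[\bf(i)] If $\cG\subset[c,c+d]$ and $x\le c-d$, then $\varphi_\cG(x)\le2\nu$.
\item[\bf(ii)] If $\cG\subset[c+d,\infty)$ and $c-d\le x\le c$, then $\varphi_\cG(x)\ge\varphi_\cG(c)-\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (i) there are at most $2\nu(d+1)$ terms, and each is at most $1/(1+d)$. In (ii) the mean value theorem gives
\[
\varphi_\cG(c)-\varphi_\cG(x)\le\frac{2\nu d}{\pi}\sum_{i\ge0}\frac1{1+(d+i)^2}
\le\frac{2\nu d}{\pi}\Big(\frac1{1+d^2}+\frac1d\Big)\le\nu .\qedhere
\]
\end{proof}

\subsubsection{Distribution of the Eigenvalues among the Dampers}

We fix the integers
\[
q_0=\lceil66\nu/\varepsilon\rceil,\quad b=E+\nu+q_0,\quad q=4(b+1+2\nu),\quad m=4(E+q+q_0),
\]
all of which are $O(\nu/\varepsilon+\ell)$. If $n_0\le2m$, then $R=I$ has rank $n\le2m$ and satisfies \eqref{eq:decay}. We therefore assume that $n_0>2m$.

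Discard the first $m$ and the last $m$ points of $\cG_0$. There remain $n'=n_0-2m$ points. Put
\[
u=x_{m+1}-1,\qquad v=x_{n_0-m}+1,\qquad z=(u+v)/2 .
\]
Let $\cL$ consist of the remaining points that are at most $z$, and $\cR$ of the other remaining points. Let $\cL'$ be the shortest final segment of $\cL$ with $\varphi_{\cL'}(u)\ge b$, or $\cL'=\cL$ if there is no such segment. Let $\cG_1$ be the rest of $\cL$. Then
\begin{equation}\label{eq:b}
\varphi_{\cL'}(u)\le b+1,\qquad\text{and}\qquad\varphi_{\cL'}(u)\ge b\ \text{ if }\cG_1\ne\emptyset .
\end{equation}
Symmetrically, let $\cR'$ be the shortest initial segment of $\cR$ with $\sum_{\xi\in\cR'}a(\xi-v)\ge b$, or $\cR'=\cR$ if there is none. Let $\cG_3$ be the rest of $\cR$, and put $\cG_2=\cL'\cup\cR'$.

We split each of $\cG_1$ and $\cG_3$ into $q_0$ \emph{classes} according to the index $k$ of $x_k$ modulo $q_0$. We split $\cG_2$ into $q$ classes according to the index modulo $q$. Two points of one class are at distance at least $q_0/(2\nu)-1\ge32/\varepsilon$. So Lemma~\ref{lem:one} applies to each nonempty class. The direct sum of the resulting systems is a matrix $A'=\ri H'-R'$ of order $n'$, with $R'\ge0$ and
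\begin{equation}\label{eq:aux}
\rank R'\le q+2q_0,\qquad A'^H\Gamma^{-1}+\Gamma^{-1}A'=-2\Gamma^{-1},\qquad\|\Gamma-I\|\le\varepsilon/4,
\end{equation}
where $\Gamma$ now denotes the direct sum of the individual matrices $\Gamma$.

The purpose of the three groups is to obtain interlacing up to the ends of the spectrum.

\begin{lemma}\label{lem:interlace}
We have $0\le n-n'\le2m$, and the eigenvalues $\omega'_1\le\dots\le\omega'_{n'}$ of $H'$ satisfy
\begin{equation}\label{eq:interlace}
\omega_j\le\omega'_j\le\omega_{j+n-n'}\qquad(j=1,\dots,n').
\end{equation}
\end{lemma}

\begin{proof}
Let $N'$ be the counting function of $H'$. It suffices to prove
\begin{equation}\label{eq:counts}
N'\le N\qquad\text{and}\qquad n'-N'\le n-N .
\end{equation}
Indeed, these inequalities give $n'\le n$ and \eqref{eq:interlace}, while $n-n'\le2m$ follows from $n_0\ge n$. By right continuity we only need to consider points $x$ that are not eigenvalues of $H$ or $H'$.

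Let $N'_i$ be the contribution of the classes of $\cG_i$ to $N'$. Let $q_i$ be the number of these classes, so that $q_1=q_3=q_0$ and $q_2=q$. Lemma~\ref{lem:phase} with $p=1$, applied to each class, gives
\begin{equation}\label{eq:classes}
N_i'(x)\le\varphi_{\cG_i}(x)+q_i/2 .
\end{equation}
We also claim that
\begin{equation}\label{eq:zero}
x<u\ \text{ and }\ \varphi_{\cG_i}(x)\le q_i/4\quad\Longrightarrow\quad N_i'(x)=0 .
\end{equation}
For $x<u$ the terms $a(x-x_k)$ are at most $a(-1)=1/4$, and they are nonincreasing in $k$. Within a class, every term after the first is at most the average of the preceding $q_i$ terms of $\cG_i$. The sum over a class is therefore at most $1/4+\varphi_{\cG_i}(x)/q_i\le1/2$. By the strict inequality in Lemma~\ref{lem:phase}, the counting function of the class is less than one at $x$. This proves \eqref{eq:zero}.

\emph{Case $x\ge u$.} Each of the first $m$ discarded points contributes at least $1/4$ to $\varphi_{\cG_0}(x)$. By \eqref{eq:classes} and \eqref{eq:E},
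\[
N'(x)\le\varphi_{\cG_0}(x)-\frac m4+\frac q2+q_0\le N(x).
\]

\emph{Case $x<u$.} Lemma~\ref{lem:tails}(i) with $c=z$ and $d=z-u$ gives $\varphi_\cR(x)\le2\nu$. With \eqref{eq:b} we obtain
\[
\varphi_{\cG_3}(x)\le2\nu\le q_0/4,\qquad\varphi_{\cG_2}(x)\le b+1+2\nu=q/4 .
\]
So $N'(x)=N_1'(x)$ by \eqref{eq:zero}. If $\cG_1$ is empty, this is zero. Otherwise put $d=\max\cG_1-u$. For $x\le u-d$, Lemma~\ref{lem:tails}(i) with $c=u$ gives $\varphi_{\cG_1}(x)\le2\nu$, and again $N'(x)=0$. For $u-d<x<u$, Lemma~\ref{lem:tails}(ii) and \eqref{eq:b} give $\varphi_{\cL'}(x)\ge b-\nu$. In this last case
\[
N'(x)\le\varphi_{\cG_1}(x)+\frac{q_0}2\le\varphi_{\cG_0}(x)-(b-\nu)+\frac{q_0}2\le N(x)+E-b+\nu+\frac{q_0}2\le N(x).
\]

This proves the first inequality in \eqref{eq:counts}. The reflection $x\mapsto-x$ exchanges the two inequalities in \eqref{eq:E}, because $a(-t)=1-a(t)$. It also exchanges the roles of $(u,\cL,\cL',\cG_1)$ and $(v,\cR,\cR',\cG_3)$, and it preserves the classes. The same argument therefore proves the second inequality.
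\end{proof}

\subsubsection{Return to the Given System}

We use the converse of the Cauchy interlacing theorem, due to Fan and Pall \cite{FP}: if the eigenvalues of Hermitian matrices $H$ and $H'$ of orders $n\ge n'$ satisfy \eqref{eq:interlace}, then $H'=V^HHV$ for some $V\in\C^{n\times n'}$ with orthonormal columns.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
By Lemma~\ref{lem:interlace}, after a unitary change of basis, $H'$ is the leading block of $H$. For $\tau>0$ put
\[
H=\begin{bmatrix}H'&H_{12}\\H_{12}^H&H_{22}\end{bmatrix},\qquad
R=\begin{bmatrix}R'&0\\0&\tau I_{n-n'}\end{bmatrix},\qquad
Y=\begin{bmatrix}\Gamma^{-1}&0\\0&I\end{bmatrix}.
\]
Then $\rank R\le q+2q_0+2m=O(\nu/\varepsilon+\ell)$. Let $\beta=(1+\varepsilon/2)r<1$. By \eqref{eq:aux}, the matrix $A=\ri H-R$ satisfies
\[
A^HY+YA+2\beta Y=
\begin{bmatrix}-2(1-\beta)\Gamma^{-1}&\ri(\Gamma^{-1}-I)H_{12}\\-\ri H_{12}^H(\Gamma^{-1}-I)&-2(\tau-\beta)I\end{bmatrix}.
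\]
This is negative definite for large $\tau$. For such $\tau$,
\[
\|e^{tA}\|\le\big(\|Y\|\,\|Y^{-1}\|\big)^{1/2}e^{-\beta t}
\le\Big(\frac{1+\varepsilon/4}{1-\varepsilon/4}\Big)^{1/2}e^{-\beta t}\le(1+\varepsilon/2)\,e^{-\beta t},
\]
which is \eqref{eq:decay}.

Now let $J$ be real. If $n$ is odd, split off a real null vector of $J$ and give it one damper of strength $2r$. The remaining frequencies $\mu_1\le\dots\le\mu_{2k}$ satisfy $\mu_j=-\mu_{2k+1-j}$. So the remaining part of $J$ is orthogonally similar to the real representation of $\ri\diag(\mu_1,\mu_3,\dots,\mu_{2k-1})$. The counting function of this shorter list differs from $N/2$ by at most one. Its overlap is thus at most $\nu$, and its leakage is at most $\ell/2+6$. We apply the complex construction to this list and pass to the real representation. This doubles the rank, gives a real positive semi-definite matrix, and preserves the norm of the exponential.
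\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:family}]
Theorem~\ref{thm:main}(i) shows that (a) implies (c). Under (b), all eigenvalues have real part at most $-r$, and $\rho(R_h)\ge r/K$. Hence $\ell_h(r)$ and $\nu_h(r)\le\lceil K\rceil\nu_h(r/K)$ are bounded. Under (c), we apply Theorem~\ref{thm:main}(ii) with $r/(1+\varepsilon)$ in place of $r$, for an arbitrarily small fixed $\varepsilon$.
\end{proof}

\subsection{Examples}\label{sec:ex}

The definition of $\ell$ and \eqref{eq:atail} give
\begin{equation}\label{eq:lupper}
\ell(r)\le2\sup_x|N_r(x)-N(x)|\le2\sup_x\sum_j\frac1{1+|x-\omega_j|/r}=O\big(\nu(r)\log(2n)\big).
\end{equation}
Thus $p_{\min}(r)$ always lies between $\nu(r)$ and $O(\nu(r)\log(2n))$. The two systems of Example~\ref{ex:string} show that both extremes occur.

\medskip\noindent\textbf{Equally Spaced Frequencies.}
Let $\omega_j=j$, so that $\nu(r)=\min\{n,\lfloor r\rfloor+1\}$. The half-line to the left of $\omega_1$ and \eqref{eq:lupper} give
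\[
\frac r\pi\log\Big(1+\frac nr\Big)\le\sum_{i=0}^{n-1}a(-i/r)\le\ell(r)\le4+4r\log\Big(1+\frac nr\Big).
\]
By Theorem~\ref{thm:main}, $p_{\min}(r)$ lies between two absolute multiples of $1+r\log(1+n/r)$, for all $n$ and $r$. With a fixed number of dampers, even the distance of the spectrum from the imaginary axis is $O(1/\log n)$.

\medskip\noindent\textbf{A Band with Additional Modes.}
Add the frequencies $-2^k$ and $n+1+2^k$ for $0\le k\le\log_2n$. We fix $r$ and let the implied constants depend on it. Clearly $\nu(r)=O(1)$. Write $F_r=N-T$ with $T=N_r-N$. A frequency $\omega\ne x$ contributes $\pi^{-1}\arctan(r/(\omega-x))$ to $T(x)$, so the added frequencies contribute $O(1)$ in total.

For $x\le0$ put $f(x)=\log\frac{n+1+|x|}{1+|x|}$. This function increases from $0$ to $\log(n+1)$, and
\[
N(x)=\frac{f(x)}{\log2}+O(1),\qquad T(x)=\frac r\pi f(x)+O(1).
\]
For $0\le x\le n+1$ we have $T(x)=\frac r\pi\log\frac{n+2-x}{1+x}+O(1)$, so $F_r$ drops by only $O(1)$ on this interval. The half-line $x\ge n+1$ is symmetric to $x\le0$. It follows that $\ell(r)=O(1)$ if $r\le\pi/\log2$, and that
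\[
\ell(r)\ge\Big(\frac r\pi-\frac1{\log2}\Big)\log n-O(1)\qquad\text{if }r>\pi/\log 2 .
\]
So $p_{\min}(r)$ is bounded in $n$ for $r<\pi/\log2$, and it is of exact order $\log n$ for $r>\pi/\log2$.

This has a consequence for structure preserving projections such as those in \cite{AMM}. Equip these systems with a bounded number of dampers and radius at least one, and project onto the modes with frequencies $1,\dots,n$. The projection removes only $O(\log n)$ modes and does not increase the rank of the dissipation. Yet the radius of the projected system is $O(1/\log n)$.

\section{The Stability Radius under Random Dissipation}\label{sec:rand}

We now prove Theorem~\ref{thm:random}. By scaling and unitary invariance we may assume that $\gamma=1$ and $A=\ri H-XX^H$ with $H=\diag(\omega_j)$. Write $\nu=\nu(1)$. The hypothesis implies that $p\to\infty$ and that $L:=(p/\nu)^{1/2}\to\infty$. Let $g_k$ be the $k$th row of $X$, and put $\xi_k:=\|g_k\|^2$. The variables $p\xi_k$ are independent, and each is a sum of $p$ independent standard exponential variables.

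\subsection{Elimination of the Distant Modes}

The following concentration estimate is standard.

\begin{lemma}\label{lem:conc}
For every $M>0$ there is a constant $c_M$ such that, for each $z\in\R^n$, with probability at least $1-2e^{-(M+1)p}$,
\[
\Big\|\sum_kz_k\big(g_k^Hg_k-p^{-1}I_p\big)\Big\|\le c_M\big(p^{-1/2}\|z\|_2+\|z\|_\infty\big).
\]
\end{lemma}

\begin{proof}
For a fixed unit vector $v\in\C^p$, the numbers $p|g_kv|^2$ are independent standard exponential variables. By Bernstein's inequality \cite[Theorem 2.8.2]{Ver}, with probability at least $1-2e^{-t}$ we have $|\sum_kz_k(p|g_kv|^2-1)|\le c(\|z\|_2\sqrt t+\|z\|_\infty t)$, where $c$ is absolute. Take $t=(M+6)p$ and a union bound over a $1/4$-net of the unit sphere with at most $9^{2p}$ points. The norm of a Hermitian matrix is at most twice the largest modulus of its quadratic form on this net.
\end{proof}

For each $j$ let $\cN_j:=\{k:|\omega_k-\omega_j|\le L\}$. For $L\ge1$,
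\begin{equation}\label{eq:near}
|\cN_j|\le3L\nu=\frac{3p}L,\qquad\sum_{k\notin\cN_j}\frac1{(\omega_j-\omega_k)^2}\le\frac{4\nu}L=\frac{4p}{L^3}.
\end{equation}
Let $W_j$ be the principal submatrix of $XX^H$ with index set $\cN_j$. We write $o_P(1)$ for a term that tends to zero in probability.

\begin{lemma}\label{lem:local}
Fix $M>0$, and let $\cJ\subset\{1,\dots,n\}$ be deterministic with $1\le|\cJ|\le e^{Mp}$.
\begin{enumerate}
\item[\bf(i)] $\rho(R)\le\min_{j\in\cJ}\,\xi_j/(1+\theta_j^2)+o_P(1)$.
\item[\bf(ii)] If $\cJ=\{1,\dots,n\}$, then with probability tending to one, $\max_j\|W_j\|=O(1)$ and
\[
\rho(R)\ge\min\Big\{1,\ \min_j\frac{\lambda_{\min}(W_j)}{1+\theta_j^2}\Big\}-O(1/L).
\]
\end{enumerate}
The implied constants depend only on $M$.
\end{lemma}

\begin{proof}
Fix $j\in\cJ$. We use the subscript $1$ for the indices in $\cN_j$ and the subscript $2$ for the others. Put
\[
D(\omega)=\omega I-H,\qquad Z(\omega)=\ri D(\omega)+XX^H,\qquad K(\omega)=X_2^HD_2(\omega)^{-1}X_2 .
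\]
We apply Lemma~\ref{lem:conc} three times: with the weights $1$ on $\cN_j$, and with the weights $(\omega_j-\omega_k)^{-2}$ and $(\omega_j-\omega_k)^{-1}$ outside $\cN_j$. The mean of $K(\omega_j)$ differs from $\theta_jI$ by at most $|\cN_j|/p$. By \eqref{eq:near}, with probability at least $1-6e^{-p}$ we thus have, for all $j\in\cJ$,
\begin{equation}\label{eq:good}
\|X_1\|=O(1),\qquad\|D_2(\omega_j)^{-1}X_2\|=O(1/L),\qquad\|K(\omega_j)-\theta_jI\|=O(1/L).
\end{equation}
We work on this event.

Suppose that $\omega_j$ is a frequency nearest to $\omega$, or that $|\omega-\omega_j|\le L/2$. In either case $|\omega-\omega_k|\ge|\omega_j-\omega_k|/2$ for all $k\notin\cN_j$. So $D_2(\omega)^{-1}$ and $D_2(\omega)^{-1}X_2$ have norm $O(1/L)$. We omit the argument $\omega$. Since $K$ is Hermitian, $U:=(I-\ri K)^{-1}$ exists and has norm at most one. The Woodbury formula gives
\begin{gather*}
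Z_{22}^{-1}=(\ri D_2)^{-1}-(\ri D_2)^{-1}X_2UX_2^H(\ri D_2)^{-1},\\
Z_{22}^{-1}Z_{21}=(\ri D_2)^{-1}X_2UX_1^H,\qquad Z_{12}Z_{22}^{-1}=X_1UX_2^H(\ri D_2)^{-1}.
\end{gather*}
All three matrices have norm $O(1/L)$. The Schur complement of $Z_{22}$ in $Z$ is
\[
S=\ri D_1+X_1UX_1^H .
\]
If $S$ is invertible, the block inversion formula gives $\|S^{-1}\|\le\|Z^{-1}\|\le(1+O(1/L))\|S^{-1}\|+O(1/L)$. If $S$ is singular, then so is $Z$. In both cases
\begin{equation}\label{eq:schur}
\min\{1,\sigma_{\min}(S)\}-O(1/L)\le\sigma_{\min}(Z)\le\sigma_{\min}(S).
\end{equation}
Furthermore, $K(\omega)-K(\omega_j)=(\omega_j-\omega)X_2^HD_2(\omega)^{-1}D_2(\omega_j)^{-1}X_2$. With $w_j:=1/(1-\ri\theta_j)$, the resolvent identity gives $\|U-w_jI\|\le\|K-\theta_jI\|$. Therefore
\begin{equation}\label{eq:S}
S=\ri D_1+w_jW_j+O(1/L)\qquad\text{if }|\omega-\omega_j|\le\|W_j\|+1 .
\end{equation}
Note that $|w_j|\le1$ and $\re w_j=1/(1+\theta_j^2)$.

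\textbf{(i)} Let $j$ attain the minimum, and take $\omega=\omega_j-\xi_j\im w_j$. Let $e_j$ be the coordinate vector of the index $j$. Applying \eqref{eq:S} to $e_j$ and using \eqref{eq:schur}, we obtain
\[
\rho(R)\le\frac{\xi_j}{1+\theta_j^2}+\|W_je_j-\xi_je_j\|+O(1/L).
\]
The index $j$ depends only on $\xi_1,\dots,\xi_n$. Given these numbers, the directions of the rows of $X$ are independent and uniformly distributed. The conditional mean of $\|W_je_j-\xi_je_j\|^2$ is thus $p^{-1}\sum_{k\in\cN_j\setminus\{j\}}\xi_j\xi_k$. By \eqref{eq:near} and \eqref{eq:good}, this is $O(1/L)$ with probability tending to one. The conditional Markov inequality completes the proof of (i).

\textbf{(ii)} Given $\omega$, let $\omega_j$ be a nearest frequency. If $|\omega-\omega_j|>\|W_j\|+1$, then $\sigma_{\min}(S)\ge|\omega-\omega_j|-\|W_j\|>1$. Otherwise \eqref{eq:S} shows that the Hermitian part of $S$ is $W_j/(1+\theta_j^2)+O(1/L)$. Its smallest eigenvalue is a lower bound for $\sigma_{\min}(S)$, and the claim follows from \eqref{eq:schur}.
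\end{proof}

\subsection{The Most Weakly Damped Mode}

For $0<u\le1$ we have
\begin{equation}\label{eq:gamma}
\frac{e^{-p\cI(u)}}{e\sqrt p}\le\mathbb P(\xi_1\le u)\le e^{-p\cI(u)} .
\end{equation}
The upper bound is Chernoff's. For the lower bound, the probability equals the probability that a Poisson variable of mean $pu$ is at least $p$. It is therefore at least $e^{-pu}(pu)^p/p!$, and $p!\le e\sqrt p\,(p/e)^p$. Since $\cI'\le0$ and $\cI''\ge1$ on $(0,1]$, we also have
\begin{equation}\label{eq:convex}
\cI(u-\eta)\ge\cI(u)+\eta^2/2\qquad(0<u-\eta<u\le1).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
By passing to subsequences, we may assume that $p^{-1}\log n$ is either bounded or tends to infinity. Fix $0<\delta<1$.

Suppose first that $n\le e^{Mp}$ for a fixed $M$. We use Lemma~\ref{lem:local} with $\cJ=\{1,\dots,n\}$. Put $u_j=(1+\theta_j^2)s_*$, so that $u_j\le1$ and $\sum_je^{-p\cI(u_j)}=1$.

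\emph{Lower bound.} Suppose that $\lambda_{\min}(W_j)/(1+\theta_j^2)\le s_*-\delta$ for some $j$. Then $\lambda_{\min}(W_j)\le u_j-\delta$. On the event $\|W_j\|=O(1)$, some vector $v$ in a fixed net of the unit sphere satisfies $v^HW_jv\le u_j-\delta/2$. The mesh of this net depends only on $\delta$ and $M$, so by \eqref{eq:near} the net has $e^{o(p)}$ points. For a fixed unit vector $v$, the variable $v^HW_jv$ has the distribution of $\xi_1$. By \eqref{eq:gamma} and \eqref{eq:convex}, the probability that such $j$ and $v$ exist is at most
\[
e^{o(p)}\sum_je^{-p\cI(u_j)-p\delta^2/8}=e^{o(p)-p\delta^2/8}\to0 .
\]
Since $s_*\le1$, Lemma~\ref{lem:local}(ii) gives $\rho(R)\ge s_*-2\delta$ with probability tending to one.

\emph{Upper bound.} If $\min_j\xi_j/(1+\theta_j^2)>s_*+\delta$, then $\xi_j>u_j+\delta$ for all $j$. When some $u_j$ exceeds $1-\delta/2$, this event has probability at most $\mathbb P(\xi_1>1+\delta/2)$, which tends to zero. Otherwise \eqref{eq:gamma} and \eqref{eq:convex} give
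\[
\sum_j\mathbb P(\xi_j\le u_j+\delta/2)\ge\frac{e^{p\delta^2/8}}{e\sqrt p}\to\infty,
\]
and the probability of the event tends to zero by independence. Lemma~\ref{lem:local}(i) gives $\rho(R)\le s_*+2\delta$ with probability tending to one.

Finally suppose that $p^{-1}\log n\to\infty$. Then $s_*\to0$ by \eqref{eq:sbounds}. Take $M=\cI(\delta)+1$ and any set $\cJ$ of $\lfloor e^{Mp}\rfloor$ indices. By \eqref{eq:gamma} and independence, $\min_{j\in\cJ}\xi_j\le\delta$ with probability tending to one. Since $\delta$ is arbitrary, Lemma~\ref{lem:local}(i) shows that $\rho(R)\to0$ in probability.
\end{proof}

\subsection{Comparison with the Optimal Dissipation}

We always have $\theta\le2\nu(\gamma)(1+\log n)/p$. By \eqref{eq:sbounds}, random dampers therefore attain the radius $(1+o_P(1))\gamma$ whenever $p/(\nu(\gamma)\log(2n))\to\infty$. Since $p_{\min}(\gamma)\ge\nu(\gamma)$, they exceed the minimal number by at most a logarithmic factor in this sense. The factor is needed for the second system of Section~\ref{sec:ex} with $\gamma=1$. There a bounded number of designed dampers gives radius one, whereas random dampers with $p\to\infty$ and $p=o(\log n)$ give a radius that tends to zero.

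For equally spaced frequencies, sufficiently many random dampers are optimal up to a constant. Let $\omega_j=j$, $p/\log n\to\infty$ and $p/n\to0$. Take $\gamma=\tau p/\log(n/p)$ with $\tau>0$ fixed. Then $\nu(\gamma)/p\to0$ and $\theta=(\gamma/p)\sum_{\gamma<i<n}1/i\to\tau$. Hence
\[
\rho(R)=\Big(\frac{\tau}{1+\tau^2}+o_P(1)\Big)\frac{p}{\log(n/p)} .
\]
The leading coefficient is largest at $\tau=1$, and stronger damping reduces it. By Section~\ref{sec:ex}, no dissipation matrix of rank $p$ has a radius of larger order.

\section{Concluding Remarks}

The overlap and the leakage of the undamped frequencies determine how many dampers a DH system needs for a given stability radius in the energy norm, up to constant factors and a small change of the radius. For any family of systems they determine exactly the supremum of the radii and decay rates that a bounded number of dampers can attain. We have not optimized the constant $c_0$, and we do not know how far the dependence on $\varepsilon$ in Theorem~\ref{thm:main} can be improved.

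The lower bounds hold for every dissipation matrix. In particular, they apply to the viscous damping of second order models, such as the disk brake of \cite{AMM} without circulatory forces. The construction, however, uses a general positive semi-definite $R$ with some very strong dampers. It remains open whether the same number suffices when the damping acts only on the velocities and $r$ is small compared with the lowest natural frequency. For random dissipation, the regime in which $p$ is comparable to $\nu(\gamma)$, which includes bounded $p$, is not covered by Theorem~\ref{thm:random}.

\end{document}
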